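# Sharp Limits of ℓ₁ Recovery with Very Sparse Random Toeplitz Matrices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bajwa, Haupt, Raz, Wright and Nowak showed that the standard entry distributions of compressed sensing still work when a $k\times n$ matrix with independent entries is replaced by a Toeplitz matrix. We show that this transfer breaks down for sparse distributions, and we measure the loss. Let the entries be symmetric and $\{0,\pm1\}$-valued, with an expected number $w\ge200\ln n$ of non-zero entries per column, and let $n=\lceil k^\gamma\rceil$ for a fixed $\gamma>2$. With high probability, $\ell_1$ minimization with the Toeplitz matrix fails on some signal that has at most $600\min\{w^2,(kw^2)^{1/3}\}$ non-zero entries. For fixed $\alpha>0$, this bound is attained up to a constant factor when $w\le k^{1/4-\alpha}$, and up to a factor $O(\ln^2n)$ when $w\le k^{2/5-\alpha}$. In particular, for $w=200\ln n$, one distribution gives uniform recovery up to the optimal order $k/\ln n$ with independent entries, but only up to order $\ln^2n$ with Toeplitz structure.

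***Index Terms*—** Compressed sensing, Toeplitz matrices, sparse matrices, null space property, lower bounds

## 1. INTRODUCTION

### 1.1. Background

A signal $x\in\mathbb R^n$ with at most $m$ non-zero entries can often be recovered from $k\ll n$ observations $y=Ax$ by solving

$$\min_z\|z\|_1\quad\text{subject to}\quad Az=y; \tag{1}$$

see [2, 3]. Let $m^*(A)$ be the largest $m$ for which every $m$-sparse $x$ is the unique solution of (1). If $n\ge k^\gamma$ with $\gamma>1$ fixed, every matrix has $m^*(A)=O(k/\ln n)$ [10]. Many matrices with independent and identically distributed (IID) entries attain this order.

Bajwa et al. [1] put forward the principle that a distribution which works for IID matrices also works for Toeplitz matrices, at a polynomial cost in the number of observations. For the Gaussian, the Bernoulli and a ternary distribution, they proved the restricted isometry property (RIP) of order $3m$ when $k\ge\text{const}\cdot m^3\ln(n/m)$. The exponent of $m$ was lowered to $2$ in [4] and to $3/2$ in [5]. Krahmer, Mendelson and Rauhut [6] reached $k\ge\text{const}\cdot m\ln^2m\ln^2n$. Mendelson, Rauhut and Ward [7] obtained the IID rate for (1) with randomly selected rows and small $m$. These last two results hold for subgaussian entries, with constants that depend on the subgaussian norm.

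For IID matrices, exact recovery is known far outside this class. About $\ln n$ non-zero entries per column are enough, because the matrix is then a lossless expander. This is due to Berinde et al. [8] for fixed column weights and to Abdalla [9] for independent entries. In system identification, the Toeplitz counterpart is a probe that is silent most of the time. We ask whether the principle of [1] extends to it.

### 1.2. Main Result

Let $P$ give probability $p/2$ to each of $\pm1$ and probability $1-p$ to $0$, and put $w=pk$. Up to scaling, which does not affect (1), the ternary distribution of [1] is the case $p=1/3$. Let $A=(a_{n+i-j})$ be the $k\times n$ Toeplitz matrix whose generators $a_s$ are drawn independently from $P$. Define

$$\Lambda=\min\{w,p^{-1/3}\},\qquad M=w\Lambda=\min\{w^2,(kw^2)^{1/3}\}. \tag{2}$$

Fix $\gamma>2$ and $\alpha>0$, and suppose that $n=\lceil k^\gamma\rceil$ and $200\ln n\le w\le k$. We prove that, with high probability,

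$$\begin{aligned}
m^*(A)&<600M &&\text{for all such } w,\\
m^*(A)&\ge c_1M &&\text{if } w\le k^{1/4-\alpha},\\
m^*(A)&\ge \lfloor c_1M/\ln^2n\rfloor &&\text{if } w\le k^{2/5-\alpha},
\end{aligned}$$

where $c_1>0$ depends only on $\alpha$ and $\gamma$ (Theorems 1 and 2). The recoverable sparsity thus follows a square law in $w$ up to about $w=k^{1/4}$, where its exponent changes.

The IID matrix with the same distribution has $m^*\ge\lfloor k/(1500w)\rfloor$. For $w=200\ln n$ the two orders are $k/\ln n$ and $\ln^2n$. So if the IID matrix is only assumed to permit exact recovery, no condition of the form $k\ge(m\ln n)^{O(1)}$ makes the Toeplitz matrix succeed. This does not contradict [1], whose hypothesis is of RIP type. It shows that such a hypothesis cannot be relaxed to exact recovery.

The closest earlier obstruction comes from coding theory. A matrix made of complete circulant blocks has sparse null vectors because circulants commute; see MacKay and Davey [11] and Smarandache and Vontobel [12]. One row of blocks of column weight $w$ has a null vector with at most $2w$ non-zero entries. Our construction starts from the same identity. In a Toeplitz matrix, however, the cancellation leaves about $w^2$ boundary terms. We show that these terms determine the threshold, and that recovery continues far beyond sparsity $O(w)$, where both RIP and lossless expansion fail.

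### 1.3. Organization

Section 2 proves the upper bound and then the recovery guarantee, and compares them with the IID case. Section 3 treats milder undersampling, circulant matrices and system identification. Section 4 concludes.

## 2. PROOF OF MAIN RESULT

Throughout, $n\ge k$, $200\ln n\le w\le k$, and $k$ is large. "With high probability" (w.h.p.) means with probability tending to $1$ as $k\to\infty$. We write $[n]=\{1,\dots,n\}$, and intervals of indices consist of integers.

Reversing the columns and renaming the generators does not change $m^*$. We may therefore assume

$$A_{ij}=a_{i+j},\qquad i\in[k],\ j\in[n].$$

We call $i+j$ the *label* of position $(i,j)$. Extend $(a_s)$ to an IID sequence on $\mathbb Z$, extend vectors in $\mathbb R^n$ by zero, and put $S=\{s:a_s\ne0\}$ and $q=\lfloor k/4\rfloor\ge k/5$. W.h.p.,

$$p|I|/2\le|S\cap I|\le2p|I|\quad\text{for all intervals } I\subset[-n^2,n^2]\text{ with }|I|\ge q. \tag{3}$$

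Indeed, there are $O(n^4)$ intervals, and by Chernoff's bound each fails with probability at most $2e^{-w/40}\le2n^{-5}$. Under (3), every column has between $w/2$ and $2w$ non-zero entries. We also use the bound $\Pr(X\ge t)\le(e\,\mathbb EX/t)^t$ for binomial $X$.

### 2.1. A Signal That Is Not Recovered

We first build, from the generators themselves, a signal whose observations stay small while its $\ell_1$ norm grows.

**Lemma 1.** *Let $R$ be a positive integer with $5Rk\le n$. If (3) holds, there is an $x\in\mathbb R^n$ with*

$$\|x\|_0\le8Rw,\qquad\|x\|_1\ge Rw/2,\qquad\|Ax\|_1\le12w^2. \tag{4}$$

*W.h.p., this $x$ also satisfies $\|Ax\|_2^2\le13w^2/R$.*

*Proof.* Put $c=n+1$ and

$$\psi(j)=\max\Big\{0,\,1-\frac{|j-Rk|}{Rk}\Big\},\qquad x_j=a_{c-j}\big(\psi(j)-\psi(c-j)\big).$$

The two tents are supported on disjoint subintervals of $[n]$, each of length less than $2Rk$. Each is at least $1/2$ on at least $Rk$ consecutive integers. So (3) gives the first two bounds.

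Substitute $j\mapsto c-i-j$ in the part of $(Ax)_i$ that contains $\psi(c-j)$. This exchanges the factors $a_{i+j}$ and $a_{c-j}$, and gives

$$(Ax)_i=\sum_{j\in\mathbb Z}d_{ij}\,a_{i+j}a_{c-j},\qquad d_{ij}=\psi(j)-\psi(i+j). \tag{5}$$

Here $|d_{ij}|\le1/R$, and $d_{ij}=0$ unless $-k<j<2Rk$. At most $6Rw$ of these $j$ have $a_{c-j}\ne0$, and each of them has $a_{i+j}\ne0$ for at most $2w$ rows $i$. Over all rows, (5) therefore has at most $12Rw^2$ non-zero terms. This proves (4).

In the expansion of $\|Ax\|_2^2$, the squares of these terms contribute at most $12w^2/R$. The remainder is

$$Z=2\sum_i\sum_{j<j'}d_{ij}d_{ij'}\,a_{i+j}a_{i+j'}a_{c-j}a_{c-j'}.$$

Since $5Rk\le n$, the indices $i+j,i+j'$ and the indices $c-j,c-j'$ lie in two disjoint ranges. Each monomial thus has four distinct factors and determines $(i,j,j')$. The terms are centered and uncorrelated, so

$$\mathbb EZ^2\le2k(3Rk)^2p^4R^{-4}=18w^4/(kR^2).$$

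By Chebyshev's inequality, $\Pr(Z>w^2/R)\le18/k$. ∎

Next we show that small observations have a preimage of small $\ell_1$ norm. This is a quotient property in the spirit of [14].

**Lemma 2.** *Suppose that $\theta=25\sqrt{kw\ln k/n}$ is at most $1/2$. W.h.p., for every $y\in\mathbb R^k$ there is a $z$ with $Az=y$ such that, for all integers $\tau\ge0$,*

$$\|z\|_1\le2\|y\|_1\sum_{0\le t<\tau}(5w)^t+\sqrt{2/p}\;\theta^\tau\|y\|_2. \tag{6}$$

*Proof.* Put $G=AA^{\mathsf T}/(np)$ and $\Delta=I-G$. We first show that $\|\Delta\|\le\theta$ in the spectral norm.

Split $A$ into blocks $A_b$ of $k$ consecutive columns, the last possibly shorter. Blocks whose indices have the same parity use disjoint labels and are independent. Let $X_b=A_bA_b^{\mathsf T}$ if at most $4w$ labels of $A_b$ lie in $S$, and let $X_b=0$ otherwise. Bounding row and column sums gives $\|X_b\|\le16w^2$. Under (3), $\sum_bX_b=AA^{\mathsf T}$. Each truncation occurs with probability at most $e^{-2w/3}$, so

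$$\Big\|\sum_b\mathbb EX_b-npI\Big\|\le nk^2e^{-2w/3}\le1.$$

We use the matrix Bernstein inequality [15, Theorem 1.4]. For independent centered symmetric $k\times k$ matrices with $\|Z_b\|\le B$ and $\|\sum_b\mathbb EZ_b^2\|\le\sigma^2$, it states that

$$\Pr\Big(\Big\|\sum_bZ_b\Big\|\ge u\Big)\le2k\exp\Big(-\frac{u^2}{2\sigma^2+2Bu/3}\Big).$$

Apply it to $Z_b=X_b-\mathbb EX_b$ in each parity class, with $B=16w^2$ and $u=\theta np/3\ge1$. Since $\mathbb EZ_b^2\preceq B\,\mathbb EA_bA_b^{\mathsf T}$, we may take $\sigma^2=16w^2np$. The failure probability is at most $2k\exp(-\theta^2n/(306kw))\le2/k$. Hence $\|\Delta\|\le\theta$ w.h.p.

Now take $z=A^{\mathsf T}G^{-1}y/(np)$ and expand $G^{-1}=\sum_{t<\tau}\Delta^t+G^{-1}\Delta^\tau$. By (3), the $\ell_1\to\ell_1$ norms of $A$ and $A^{\mathsf T}/(np)$ are at most $2w$ and $2$. That of $\Delta$ is therefore at most $5w$, which gives the first term of (6). For the second, note that for every $v$,

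$$\Big\|\frac{A^{\mathsf T}G^{-1}v}{np}\Big\|_1\le\sqrt n\Big(\frac{v^{\mathsf T}G^{-1}v}{np}\Big)^{1/2}\le\sqrt{2/p}\,\|v\|_2,$$

and take $v=\Delta^\tau y$. ∎

**Theorem 1.** *If $200\ln n\le w\le k$ and $n\ge2500k^2\ln k$, then w.h.p.*

$$m^*(A)<600\min\{w^2,(kw^2)^{1/3}\}.$$

*Proof.* Here $\theta\le\sqrt p/2$. Apply Lemma 2 to $y=Ax$, with $x$ from Lemma 1. We use two choices of $R$, both of which satisfy $5Rk\le n$.

With $R=\lfloor72w\rfloor+1$ and $\tau=1$, we get $\|z\|_1\le3\|y\|_1\le36w^2<\|x\|_1$ and $\|x\|_0\le584w^2$.

With $R=\lceil5p^{-1/3}\rceil$ and $\tau=0$, we get $\|z\|_1\le w\sqrt{26/(pR)}<Rw/2\le\|x\|_1$ and $\|x\|_0\le48wp^{-1/3}$.

In both cases $x$ does not solve (1). ∎

### 2.2. Recovery Below the Threshold

We use the null space property [13, Theorem 4.5]: $m^*(A)\ge m$ if and only if $\|h_T\|_1<\|h\|_1/2$ for all non-zero $h\in\ker A$ and all $|T|\le m$.

For a set $U$ of columns, let $d_i(U)$ be the number of its non-zero entries in row $i$. Define its number of *collisions* by

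$$\Gamma(U)=\sum_i\max\{d_i(U)-1,0\}.$$

The argument of [8] needs $\Gamma(U)$ to be a small fraction of $w|U|$ for every small $U$. The next lemma allows a family of exceptions, provided null vectors put little mass on each of them. Its step of enlarging the support by heavily overlapping columns is familiar from LP decoding [16].

**Lemma 3.** *Let $A$ be any $\{0,\pm1\}$ matrix with between $w/2$ and $2w$ non-zero entries in each column. Let $\mathcal L$ be a family of sets, any two of which share at most $g$ elements, where $g\ge1$. Let $t\ge2g$ and $1\le m\le t^2/(8g)$ be integers. Suppose that $\Gamma(U)\le w|U|/32$ whenever $|U|\le2m+1$ and $|U\cap L|\le t$ for all $L\in\mathcal L$. Then, for $h\in\ker A$ and $|T|\le m$,*

$$\|h_T\|_1\le\frac17\|h\|_1+\frac{24m}{t}\max_{L\in\mathcal L}\|h_L\|_1,$$

*where the maximum over an empty family is $0$.*

*Proof.* We grow a set $U$ from the empty set, one column at a time. Call $L\in\mathcal L$ *full* if $|U\cap L|=t$. Call a column *free* if it lies neither in $U$ nor in a full set. First add free columns of $T$ for as long as possible. Then, for as long as possible, add a free column that has more than $w/16$ non-zero entries in rows already met by $U$.

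At all times $|U\cap L|\le t$ for every $L$. Each addition of the second kind raises $\Gamma(U)$ by more than $w/16$. If $|U|$ reached $2m+1$, we would have $\Gamma(U)>(m+1)w/16>w|U|/32$. So the process ends with $|U|\le2m$.

There are at most $4m/t$ full sets. Otherwise, take $r=\lfloor4m/t\rfloor+1$ of them. Then $gr\le t$, and inclusion–exclusion gives $|U|\ge rt-g\binom r2\ge rt/2>2m$. Let $B$ be the union of the full sets, so that $T\subset U\cup B$.

For a row $i$ met by $U$, let $\sigma_i$ and $\pi_i$ be the sum and the maximum of $|A_{ij}h_j|$ over $j\in U$. Since $Ah=0$,

$$\sigma_i-2(\sigma_i-\pi_i)\le\sum_{j\notin U}|A_{ij}h_j|. \tag{7}$$

We have $\sum_i\sigma_i\ge(w/2)\|h_U\|_1$. The hypothesis applies to all subsets of $U$, so

$$\sum_i(\sigma_i-\pi_i)=\int_0^\infty\Gamma\big(\{j\in U:|h_j|>u\}\big)\,du\le\frac w{32}\|h_U\|_1.$$

Sum (7) over the rows met by $U$ and use the stopping rule. This gives

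$$\tfrac7{16}\|h_U\|_1\le\tfrac1{16}\|h\|_1+2\|h_B\|_1.$$

Hence $\|h_T\|_1\le\|h\|_1/7+6\|h_B\|_1$, and the claim follows from the bound on the number of full sets. ∎

For the rest of this subsection, fix $\alpha>0$ and $\gamma\ge1$, and assume $n\le k^\gamma$ and $w\le k^{2/5-\alpha}$. Constants depend only on $\alpha$ and $\gamma$, and $C$ may change from line to line. From (2),

$$\sqrt w\le\Lambda\le w,\qquad\frac{\Lambda w^2}k\le k^{-5\alpha/3},\qquad\frac{\Lambda w^3}k\le\Big(\frac w\Lambda\Big)^2. \tag{8}$$

We need $S$ to contain few solutions of short linear equations. Let $N(I,c,d)$ count the ordered triples $(s,s',s'')$ of distinct elements of $S$ with

$$s\in I,\qquad s+s'-c\in[k],\qquad s+s'-s''=d.$$

**Lemma 4.** *There are constants $g$ and $C$ such that w.h.p. the following hold for all intervals $I$ with $|I|\le\Lambda k$.*

*(a) If $I\subset[-n^2,n^2]$ and $|d|\le n^2$, then each of the equations $s+s'=d$ and $s-s'=d$ has at most $g$ solutions in distinct $s,s'\in S$ with $s\in I$.*

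*(b) If $I\subset[-n^{3/2},n^{3/2}]$ and $|c|,|d|\le n^{3/2}$, then $N(I,c,d)\le C(|I|kp^3+\ln n)$. If also $w\le k^{1/4-\alpha}$, then $N(I,c,d)\le C$.*

*Proof.* We use the disjointness argument of Erdős and Tetali [17]. If the expected number of solutions is at most $\nu$, the probability of having $\ell$ pairwise disjoint solutions is at most $\nu^\ell/\ell!$. This is at most $n^{-7}$ for $\ell=\lceil e^2\nu+7\ln n\rceil$. When $\nu\le k^{-\alpha}$, it is at most $n^{-7}$ already for $\ell=\lceil7\gamma/\alpha\rceil$. Each part has $O(n^6)$ choices of parameters, so a union bound applies.

In (a), $\nu=|I|p^2\le k^{-\alpha}$ by (8). A maximal disjoint family of solutions covers fewer than $2\ell$ elements. Every solution contains one of them, and each element is in at most two solutions. So $g=4\lceil7\gamma/\alpha\rceil$ works.

In (b), $\nu=|I|kp^3\le w^4/k$, which is at most $k^{-\alpha}$ when $w\le k^{1/4-\alpha}$. A maximal disjoint family covers fewer than $3\ell$ elements. Fixing any one of $s,s',s''$ leaves an equation covered by (a). (When $s$ is fixed, use $s'\in c-s+[k]$.) Hence $N(I,c,d)\le9g\ell$. ∎

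We now identify the exceptions. A *cell* is an interval $(b,b+q]$, with $b$ a multiple of $q$, that meets $[n+k]$. A *layer* is a set

$$L(c,J)=\{c-s:s\in S\cap J\},$$

where $J$ is a cell and $c\in[3n]$ is called the *center*. Layers are reflected pieces of $S$, as is the support of the signal in Lemma 1. Two layers with the same center and different cells are disjoint. Two with different centers share at most $g$ elements, by Lemma 4(a).

The next lemma says that layers are the only obstruction to expansion.

**Lemma 5.** *There are constants $\eta,c_0>0$ such that w.h.p. the following holds. Every $U\subset[n]$ with $|U|\le c_0M$, and with at most $\eta w$ elements in each layer, satisfies $\Gamma(U)\le w|U|/32$.*

*Proof.* A *link* is an unordered pair of non-zero positions in one row of $A$. It has two columns and two labels. Put $D=\lceil(\gamma+1)/\alpha\rceil$.

*Step 1: a forbidden configuration.* W.h.p., no set of $v$ columns, with $1\le v\le8\Lambda$, spans $Dv$ links whose $2Dv$ labels are all distinct. Indeed, distinct labels are independent, so by (8) the probability for a given $v$ is at most

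$$n^v\binom{v^2k}{Dv}p^{2Dv}\le\Big[n\Big(\frac{evw^2}{Dk}\Big)^D\Big]^v\le\big(nk^{-\alpha D}\big)^v\le k^{-v}.$$

Fix a matrix that satisfies this property, (3) and Lemma 4. Put

$$K=256gD,\qquad\eta=\frac1{72K},\qquad c_0=\frac1{6K^2}.$$

Suppose that a set $U$ of size $u$ violates the lemma. We will find the forbidden configuration inside it.

*Step 2: many links with few conflicts.* In each row $i$, split the non-zero positions in columns of $U$ into $\lfloor d_i(U)/2\rfloor$ disjoint pairs. This gives at least $\Gamma(U)/2$ links. By Lemma 4(a), at most $g$ of them join any given two columns. Keep one link for each pair of joined columns. The resulting family $F$ satisfies

$$\frac{wu}{64g}\le|F|\le wu.$$

Distinct links of $F$ share no position and at most one column.

Say that two links *conflict* if they share a label. Fix a link of $F$ with columns $j,j'$, and let $s$ be its label in column $j$. Any other link of $F$ with label $s$ is determined by the column $j_2\ne j$ in which it carries that label. So there are at most $u$ such links.

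Suppose such a link also shares a column with the fixed one. Then either $j_2=j'$, or its other column $j_3$ lies in $\{j,j'\}$. In the second case, let $s_3$ be its label in column $j_3$. Its row is $s-j_2=s_3-j_3$, so

$$j_2=(j_3+s)-s_3,\qquad s_3\in S\cap(j_3+[k]).$$

The interval $j_3+[k]$ meets at most six cells. Thus $j_2$ lies in one of six layers with center $j_3+s$. Over both choices of $j_3$, this leaves at most $12\eta w$ possibilities for $j_2$.

Counting both labels, each link conflicts with at most $2u$ others, and at most $2+24\eta w$ of these share a column with it.

*Step 3: sampling.* Keep each column of $U$ independently with probability $\rho=K/w$. Let $V$, $X$ and $Y$ count the surviving columns, links of $F$, and conflicting pairs of such links. Then $\mathbb EV=\rho u\le\Lambda$ and $\mathbb EX=\rho^2|F|$. Since $u\le c_0w^2$, for large $k$ we have

$$\mathbb EY\le\rho^2|F|\big(u\rho^2+(1+12\eta w)\rho\big)\le\tfrac12\,\mathbb EX.$$

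Hence $\mathbb E(X-Y)\ge\rho^2wu/(128g)=2D\,\mathbb EV$. Also $\Pr(V>8\Lambda)\le e^{-8\Lambda}<w^{-2}$ by (8), and $X\le wu$. Therefore

$$\mathbb E\big[(X-Y-DV)\mathbf 1_{\{V\le8\Lambda\}}\big]\ge D\rho u-wu\,e^{-8\Lambda}>0.$$

So some outcome has $V\le8\Lambda$ and $X-Y>DV$, which forces $V\ge1$. Deleting one link from each conflicting pair leaves at least $DV$ links with distinct labels. This contradicts Step 1. ∎

It remains to bound the mass of a null vector on one layer. The row equations pass the signed average of a layer along a chain of about $\Lambda$ further layers, with little error. One of these must have a small average.

Put $\lambda=1$ if $w\le k^{1/4-\alpha}$, and $\lambda=\ln^2n$ otherwise.

**Lemma 6.** *W.h.p., $\|h_L\|_1\le C\lambda\|h\|_1/\Lambda$ for every $h\in\ker A$ and every layer $L$.*

*Proof.* Let $L=L(c,J)$ with $J=(b,b+q]$. For integers $0\le l\le\Lambda$, define

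$$\begin{aligned}
I_l&=J+lq, & I'_l&=c-b-lq+[q] &&\text{if } 2b\ge c+q,\\
I_l&=J-lq, & I'_l&=c-b+(l+2)q+[q] &&\text{otherwise.}
\end{aligned}$$

In either case these intervals are pairwise disjoint, and

$$s+s'-c\in[k]\qquad\text{for } s\in I_l\cup I_{l+1},\ s'\in I'_l. \tag{9}$$

Their endpoints are $O(n^{4/3})$, so (3) and Lemma 4 apply. In particular, each contains between $w/10$ and $w$ elements of $S$.

For $s\in S$ put $f(s)=a_sh_{c-s}$. Let $s,s'\in S$ be as in (9). Row $s+s'-c$ has the entry $a_{s'}$ in column $c-s$ and the entry $a_s$ in column $c-s'$. Multiplying its equation by $a_sa_{s'}$ gives

$$f(s)+f(s')=-\sum_{j\in[n]}\chi(s,s',j)\,h_j. \tag{10}$$

Here, with $s''=s+s'-c+j$, we set $\chi(s,s',j)=a_sa_{s'}a_{s''}$ if $s''\notin\{s,s'\}$, and $\chi(s,s',j)=0$ otherwise. The identity also holds when $c-s$ or $c-s'$ lies outside $[n]$, since $h$ vanishes there. For fixed $j$, the number of pairs with $s\in I$ and $\chi\ne0$ is at most $N(I,c,c-j)$.

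Let $\mu_l$ and $\mu'_l$ be the averages of $f$ over $S\cap I_l$ and $S\cap I'_l$. Average (10) over $s'\in S\cap I'_0$, and sum the absolute values over $s\in S\cap J$. This gives

$$\sum_{s\in S\cap J}|f(s)+\mu'_0|\le\frac{10}w\max_jN(J,c,c-j)\,\|h\|_1\le\frac{C\lambda}\Lambda\|h\|_1. \tag{11}$$

The last step uses Lemma 4(b) and the bounds $w^3/k\le w/\Lambda$ and $1\le w/\Lambda$ from (8).

To bound $\mu'_0$, write

$$\mu'_0-\mu'_l=\sum_{i=1}^l\big[(\mu'_{i-1}+\mu_i)-(\mu_i+\mu'_i)\big]=\sum_jW_{lj}h_j,$$

where each sum in parentheses is expanded by averaging (10). Thus $W_{lj}$ is a linear combination of terms $\chi(s,s',j)$ over distinct pairs $(s,s')$. Its coefficients are at most $100/w^2$ in absolute value. They depend on $S$, but not on $h$ or on the signs of the $a_s$. We claim that w.h.p.

$$|W_{lj}|\le\frac{C\lambda}{w\Lambda}\qquad\text{for all layers and all } l,j. \tag{12}$$

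The union of the $I_l$ is an interval of length at most $\Lambda k$. If $w\le k^{1/4-\alpha}$, Lemma 4(b) shows that $W_{lj}$ has at most $C$ non-zero terms, and (12) follows.

Otherwise, condition on $S$. Then $W_{lj}$ is a multilinear polynomial of degree three in independent signs. By Lemma 4(b) and (8), it has at most $C(w/\Lambda)^2\ln n$ terms, and each monomial occurs at most six times. Its $L^2$ norm is therefore at most $C\sqrt{\ln n}/(w\Lambda)$. Bonami's inequality [18, Theorem 9.21] gives $\|W\|_{L^r}\le(r-1)^{3/2}\|W\|_{L^2}$ for such polynomials and all $r\ge2$. By Markov's inequality with $r=10\ln n$, each instance of (12) fails with probability at most $n^{-10}$. There are $O(n^4)$ instances, which proves the claim.

Finally, the $I'_l$ are disjoint, so $\sum_l(w/10)|\mu'_l|\le\|h\|_1$. Some $l$ therefore has $|\mu'_l|\le10\|h\|_1/(w\Lambda)$. With (12), this yields $|\mu'_0|\le C\lambda\|h\|_1/(w\Lambda)$. Since $\|h_L\|_1=\sum_{s\in S\cap J}|f(s)|$ and $|S\cap J|\le w$, the lemma follows from (11). ∎

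**Theorem 2.** *For every $\alpha>0$ and $\gamma\ge1$ there is a $c_1>0$ with the following property. If $k\le n\le k^\gamma$ and $200\ln n\le w\le k^{2/5-\alpha}$, then w.h.p.*

$$m^*(A)\ge\Big\lfloor\frac{c_1\min\{w^2,(kw^2)^{1/3}\}}{\ln^2n}\Big\rfloor.$$

*If moreover $w\le k^{1/4-\alpha}$, then w.h.p. $m^*(A)\ge c_1w^2$.*

*Proof.* Let $t=\lfloor\eta w\rfloor$ and $m=\lfloor2c_1M/\lambda\rfloor$. We may assume $m\ge1$. If $c_1$ is small and $k$ is large, then $t\ge2g$, $m\le t^2/(8g)$ and $2m+1\le c_0M$. By Lemma 5, we can apply Lemma 3 to the family of layers. Together with Lemma 6, this gives

$$\|h_T\|_1\le\Big(\frac17+\frac{Cm\lambda}{w\Lambda}\Big)\|h\|_1\le\Big(\frac17+2Cc_1\Big)\|h\|_1$$

for all $h\in\ker A$ and $|T|\le m$. For small $c_1$ the factor is less than $1/2$, so $m^*(A)\ge m$. When $w\le k^{1/4-\alpha}$, we have $M=w^2$ and $\lambda=1$, so $m\ge c_1w^2$ for large $k$. ∎

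**Remark 1.** Neither usual route to recovery reaches this range. Suppose $n\ge4k$, and let $x$ consist of the signs of $\lfloor2w\rfloor$ non-zero entries of the first row. Then $\|Ax\|_2^2\ge\lfloor2w\rfloor\|x\|_2^2$, so $A/\sqrt w$ violates the RIP used in [1] at order $2w$. Lossless expansion would give $\|Ax\|_1\ge\text{const}\cdot w\|x\|_1$ [8]. When $n/k\to\infty$, Lemma 1 with a large constant $R$ violates this at sparsity $O(w)$.

### 2.3. Comparison with IID Matrices

Let $A'$ be a $k\times n$ matrix with IID entries from $P$. Then w.h.p.

$$m^*(A')\ge\lfloor k/(1500w)\rfloor. \tag{13}$$

This is the signed form of the result of [8, 9], and we include its short proof. W.h.p. all columns have between $w/2$ and $2w$ non-zero entries. Fix a set $U$ of $u\le1/(500p)$ columns and expose them one at a time. While all exposed columns have at most $2w$ non-zero entries, the next one increases $\Gamma$ by a binomial variable with at most $2wu$ trials. So the probability that the weight bounds hold and $\Gamma(U)>wu/32$ is at most

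$$(64eup)^{wu/32}\le e^{-wu/32}\le n^{-6u}.$$

A union bound, followed by Lemma 3 with the empty family and $t$ large, gives (13).

By (8), $M\le k^{-5\alpha/3}\,k/w$ whenever $w\le k^{2/5-\alpha}$. Under the hypotheses of Theorem 1, the Toeplitz matrix is therefore worse than the IID matrix by a power of $k$ throughout this range.

## 3. EXTENSIONS

### 3.1. Milder Undersampling

The separation does not depend on $n$ being larger than $k^2$.

**Theorem 3.** *Fix $\gamma>1$, and let $n=\lceil k^\gamma\rceil$, $w=200\ln n$ and $\tau=\lfloor1/(\gamma-1)\rfloor+1$. There is a constant $C$, depending only on $\gamma$, such that w.h.p.*

$$m^*(A)\le C(\ln n)^{\tau+1}\qquad\text{and}\qquad m^*(A')\ge\frac k{C\ln n}.$$

*Proof.* The second bound follows from (13). For the first, $\tau(\gamma-1)>1$ implies that $\theta\le1/2$ and $\theta^\tau\le k^{-1/2}\le\sqrt p$ for large $k$. By Lemma 2, every $y$ with $\|y\|_1\le12w^2$ has a preimage of $\ell_1$ norm at most $C'w^{\tau+1}$, where $C'$ depends only on $\gamma$. Apply Lemma 1 with $R=\lfloor2C'w^\tau\rfloor+1$, which satisfies $5Rk\le n$ for large $k$. The resulting $x$ has $O(w^{\tau+1})$ non-zero entries and $\|x\|_1>C'w^{\tau+1}$. It does not solve (1). ∎

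### 3.2. Circulant and Left-shifted Matrices

All our results hold for left-shifted Toeplitz matrices, which is the form used in the proofs. The first $k$ rows of an $n\times n$ circulant matrix with IID generators contain a $k\times(n-k+1)$ Toeplitz submatrix with IID generators. If (1) fails for a subset of the columns, it fails for the whole matrix. So Theorem 1 also holds for these partial circulant matrices, provided $n-k+1\ge2500k^2\ln k$.

### 3.3. System Identification

Suppose a sparse impulse response of length $n$ is probed with a sequence drawn from $P$, and $k$ consecutive outputs are recorded. The parameter $p$ is the duty cycle of the probe. Under the hypotheses of Theorem 1, identifying every $m$-sparse response by (1) requires

$$k\ge\text{const}\cdot\max\{\sqrt m/p,\ m/p^{2/3}\}.$$

With noise, the obstruction applies to every decoder. It also applies to every designed $\{0,\pm1\}$ probe that satisfies (3), because (4) is deterministic. Both $x$ and $-x$ can produce the observation $0$ under noise of $\ell_1$ norm at most $12w^2$. Any decoder then has $\ell_1$ error at least $Rw/2$ on one of them. So for $5Rk\le n$, the worst-case ratio of error to noise at sparsity $8Rw$ is at least $R/(24w)$. For a lossless expander of degree $w$, this ratio is $O(1/w)$ throughout its range of sparsity [13, Chapter 13].

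## 4. CONCLUSIONS

A distribution can be optimal for $\ell_1$ recovery with independent entries and yet allow only polylogarithmic sparsity with Toeplitz structure. For $n=\lceil k^\gamma\rceil$ with $\gamma>2$ and $w\ge200\ln n$, we determined the recoverable sparsity up to constants when $w\le k^{1/4-\alpha}$, and up to $O(\ln^2n)$ when $w\le k^{2/5-\alpha}$. The failing signals depend on the matrix, so these limits concern uniform recovery and say nothing against recovery of a signal chosen in advance. We have not shown that Theorem 1 is sharp for $w\ge k^{2/5}$, or that the exponent in Theorem 3 is sharp for $\gamma\le2$.

## 5. REFERENCES

[1] W. U. Bajwa, J. D. Haupt, G. M. Raz, S. J. Wright and R. D. Nowak, "Toeplitz-structured compressed sensing matrices," *Proc. IEEE Workshop on Statistical Signal Processing*, 2007.

[2] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inform. Theory*, 2005.

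[3] D. L. Donoho, "Compressed sensing," *IEEE Trans. Inform. Theory*, 2006.

[4] J. Haupt, W. U. Bajwa, G. Raz and R. Nowak, "Toeplitz compressed sensing matrices with applications to sparse channel estimation," *IEEE Trans. Inform. Theory*, 2010.

[5] H. Rauhut, J. Romberg and J. A. Tropp, "Restricted isometries for partial random circulant matrices," *Appl. Comput. Harmon. Anal.*, 2012.

[6] F. Krahmer, S. Mendelson and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, 2014.

[7] S. Mendelson, H. Rauhut and R. Ward, "Improved bounds for sparse recovery from subsampled random convolutions," *Ann. Appl. Probab.*, 2018.

[8] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff and M. J. Strauss, "Combining geometry and combinatorics: a unified approach to sparse signal recovery," *Proc. Allerton Conf.*, 2008.

[9] P. Abdalla, "Robust sparse recovery with sparse Bernoulli matrices via expanders," arXiv:2112.14148.

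[10] S. Foucart, A. Pajor, H. Rauhut and T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," *J. Complexity*, 2010.

[11] D. J. C. MacKay and M. C. Davey, "Evaluation of Gallager codes for short block length and high rate applications," in *Codes, Systems, and Graphical Models*, Springer, 2001.

[12] R. Smarandache and P. O. Vontobel, "Quasi-cyclic LDPC codes: influence of proto- and Tanner-graph structure on minimum Hamming distance upper bounds," *IEEE Trans. Inform. Theory*, 2012.

[13] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[14] P. Wojtaszczyk, "Stability and instance optimality for Gaussian measurements in compressed sensing," *Found. Comput. Math.*, 2010.

[15] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[16] J. Feldman, T. Malkin, R. A. Servedio, C. Stein and M. J. Wainwright, "LP decoding corrects a constant fraction of errors," *IEEE Trans. Inform. Theory*, 2007.

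[17] P. Erdős and P. Tetali, "Representations of integers as the sum of $k$ terms," *Random Structures Algorithms*, 1990.

[18] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.
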